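# A Sharp Threshold for Deterministic Differential Games in Infinite Horizon with Continuous and Impulse Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-player, zero-sum, deterministic differential games with running gain $f$ and discount factor $\lambda$, in which both players use continuous and impulse controls. The data are Lipschitz in the state, the dynamics and $f$ are bounded, the jumps are nonlinear, and the state-dependent costs are bounded away from zero. Through an optimal assignment problem we attach to the jumps and costs a threshold $R^*\in(0,\infty]$. We prove that a bounded sub-solution of the Hamilton-Jacobi-Bellman-Isaacs (HJBI) quasi-variational inequality exceeds a bounded super-solution by at most $(\operatorname{osc}f/\lambda-R^*)^+$. Hence, if $\operatorname{osc}f\le\lambda R^*$ and Isaacs' condition holds, the game has a value, which is the unique bounded viscosity solution. Under strict inequality the value is Hölder continuous and Lipschitz in the costs. Above the threshold, uniform Lipschitz dependence on the costs fails. Under a compactness condition on the jumps, there are then also games with arbitrarily close costs and no value.

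**Keywords:** Deterministic differential game, Impulse control, Quasi-variational inequality, Viscosity solution, Comparison theorem, Assignment problem.

**AMS Classifications (2020):** 49N70, 49N25, 49L25, 91A23.

## 1 Introduction

This paper is about zero-sum differential games in which each player acts both continuously and by impulses. For continuous controls, the viscosity approach goes back to Evans and Souganidis [11], who used the strategies of Elliott and Kalton [10]; see also [2]. Barles [3] applied it to impulse control. Yong [18] and El Farouq, Barles and Bernhard [9] treated games with one impulse player. Two impulse players appear in the stochastic finite-horizon games of Cosso [6], El Asri and Mazid [8] and Perninge [16], and in the deterministic game of El Asri and Lalioui [7].

We adopt the model of [7]. The state obeys

$$
\begin{cases}
y(0^-)=x\in\mathbb R^n,\qquad \dot y=b(y;\theta_1,\theta_2)&\text{between impulses},\\
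y\mapsto y+g_\xi(y,\xi_m)&\text{at the times }\tau_m\text{ chosen by player-}\xi,\\
y\mapsto y+g_\eta(y,\eta_k)&\text{at the times }\rho_k\text{ chosen by player-}\eta.
\end{cases}\tag{S}
$$

If both players intervene at the same instant, the impulses of player-$\xi$ are neither executed nor paid for. Player-$\xi$ maximizes, and player-$\eta$ minimizes,

$$
J=\int_0^\infty f(y;\theta_1,\theta_2)e^{-\lambda t}dt-\sum_{m\text{ executed}}c(y,\xi_m)e^{-\lambda\tau_m}+\sum_k\chi(y,\eta_k)e^{-\lambda\rho_k},\tag{J}
$$

where each cost is evaluated just before the corresponding jump. The associated quasi-variational inequality (QVI) is

$$
\max\Big\{\min\big[\lambda w+H(x,Dw),\,w-\mathcal Mw\big],\,w-\mathcal Nw\Big\}=0.\tag{Q}
$$

Here $\mathcal M,\mathcal N$ are the intervention operators of Section 2.1, and $H$ is one of

$$
H^-(x,p)=\inf_{\theta_1\in A}\sup_{\theta_2\in B}\big(-\langle p,b\rangle-f\big),\qquad H^+(x,p)=\sup_{\theta_2\in B}\inf_{\theta_1\in A}\big(-\langle p,b\rangle-f\big).
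$$

The main theorem of [7] asserts that, under Isaacs' condition $H^-=H^+$, the game has a value and this value is the unique bounded and uniformly continuous (BUC) solution of the QVI. No relation between $c$ and $\chi$ is assumed there. Some restriction is needed, however: Example 1 satisfies the hypotheses of [7], yet has no value and a continuum of solutions. Example 2 shows that the value can fail to exist on an open set of costs.

Earlier work excludes such behavior by sufficient conditions. These include the no-free-loop conditions of switching games [12, 13, 17], an inequality linking the two costs [6], and conditions that make the order of the interventions irrelevant [16]. Our aim is to find the exact condition. We define a number $R^*\in(0,\infty]$ from $g_\xi,g_\eta,c,\chi$ alone, and put

$$R_f:=(\sup f-\inf f)/\lambda .$$

Under the Lipschitz, boundedness and positivity assumptions of Section 2.2, our results are the following.

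1. Bounded semicontinuous sub- and super-solutions of (Q) satisfy $u-v\le(R_f-R^*)^+$ (Theorem 3). Under Isaacs' condition, the same quantity bounds the gap between the lower and upper values. Equality can occur.
2. If $R_f\le R^*$, the lower and upper values are the unique bounded viscosity solutions of (Q) with $H^-$ and $H^+$, respectively. They coincide under Isaacs' condition (Theorem 4).
3. If $R_f<R^*$, they are Hölder continuous and depend in a Lipschitz way on the costs (Theorem 5).
4. Above $R^*$, the uniform Lipschitz dependence that holds for $b=0$ always fails. Under a compactness condition on the jumps, or for translations with fixed plus proportional costs, some games with arbitrarily close costs have no value (Theorem 6).

We assume neither subadditive costs nor conical action sets. The cost condition of [6] implies $R^*=\infty$, but it excludes proportional costs. For fixed plus proportional costs we compute $R^*$ explicitly.

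Several tools are borrowed. Following impulses along the maximum points of $u-v$ is the method of [6, 13, 17]. Semicontinuous envelopes are used as in [4], and the barriers of Section 4.2 are related to the strict super-solutions of [14]. In finite dimension, uniqueness of fixed points of game operators is characterized in [1], and the link between optimal assignments and max-plus systems is classical [5]. To our knowledge, the threshold $R^*$ and the proof of its optimality are new.

Section 2 presents the game, the threshold and the dynamic programming principle (DPP). Section 3 gives the viscosity characterization. Section 4 contains the comparison theorem and its consequences, and Section 5 proves optimality.

## 2 Statement of the Game and Preliminary Results

### 2.1 The Zero-Sum Game

The actions range over arbitrary nonempty sets $U_\xi$ and $U_\eta$. We write $x\cdot\xi=x+g_\xi(x,\xi)$ and $x\cdot\eta=x+g_\eta(x,\eta)$.

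As in [7], a player may give several impulses at one instant; we execute them in order. A *word* $\omega$ is a finite sequence of actions of one player, nonempty unless stated otherwise. Applied at $x$, it leads to the state $x\cdot\omega$ at total cost $c(x,\omega)$ or $\chi(x,\omega)$. The empty word costs nothing. A pair $(x,\omega)$ is called a *move*. We set

$$
\mathcal Mw(x)=\sup_\omega\,[w(x\cdot\omega)-c(x,\omega)],\qquad \mathcal Nw(x)=\inf_\omega\,[w(x\cdot\omega)+\chi(x,\omega)],
$$

over the words of player-$\xi$ and of player-$\eta$, respectively. These are the one-impulse operators of [7] whenever two consecutive impulses can be merged at no extra cost. This is the case for translations with subadditive state-independent costs.

A control $\mu$ of player-$\xi$ consists of a measurable map $\theta_1:[0,\infty)\to A$ and a locally finite set of times, with a word attached to each time. A control $\nu$ of player-$\eta$ is defined likewise, with $\theta_2$ valued in $B$. Trajectories are right-continuous. We denote by $J_T$ the payoff collected on $[0,T]$ and put $J=\limsup_{T\to\infty}J_T$. This agrees with (J) when the series converge.

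**Definition 1 (Strategies and values).** A strategy maps the opponent's controls to one's own, in such a way that, for every $t\ge0$, controls that agree on $[0,t]$ have responses that agree on $[0,t]$. Continuous controls are compared almost everywhere. With $\alpha$ and $\beta$ ranging over the strategies of player-$\xi$ and player-$\eta$,

$$
V^-(x)=\inf_\beta\sup_\mu J(x;\mu,\beta(\mu)),\qquad V^+(x)=\sup_\alpha\inf_\nu J(x;\alpha(\nu),\nu).
$$

The game has a value if $V^-=V^+$.

### 2.2 Assumptions

Throughout, $\lambda>0$, the sets $A,B\subset\mathbb R^l$ are compact and nonempty, and the following hold.

- **[H$_b$], [H$_f$]** The functions $b$ and $f$ are bounded and continuous on $\mathbb R^n\times A\times B$. They are Lipschitz in $x$, uniformly in the controls, with constants $C_b$ and $C_f$.
- **[H$_g$]** The functions $g_\xi$ and $g_\eta$ are Lipschitz in $x$, uniformly in the action.
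- **[H$_{c,\chi}$]** The costs $c$ and $\chi$ are Lipschitz in $x$, uniformly in the action, and $c,\chi\ge c_0>0$.

We shall often use the following consequence.

**(F)** Words of bounded cost contain boundedly many impulses. For words with boundedly many impulses, the end point and the cost are Lipschitz in $x$, with a common constant.

In $\mathcal Mw$ and $\mathcal Nw$, a word with more than $1+\operatorname{osc}w/c_0$ impulses does worse than its first impulse alone. So by (F), these two functions are uniformly continuous when $w$ is BUC.

The distance between two pairs of costs is $\max\{\|c-\tilde c\|_\infty,\|\chi-\tilde\chi\|_\infty\}$. All pairs considered satisfy [H$_{c,\chi}$], possibly with other constants.

### 2.3 The Threshold

The *meeting cost* of two states is

$$
D(a,a')=\lim_{r\downarrow0}\ \inf\big\{c(a,\omega)+\chi(a',\varpi):\ \|a\cdot\omega-a'\cdot\varpi\|\le r\big\}\in[0,\infty],
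$$

where $\omega$ and $\varpi$ are possibly empty words of player-$\xi$ and player-$\eta$. For $R\ge0$ let $D_R=\min(D,R)$.

An *exchange* of length $k$ is a succession of moves

$$a_1\to a_1'\to a_2\to\dots\to a_k'\to a_{k+1},$$

in which player-$\xi$ goes from $a_i$ to $a_i'$ at cost $c_i$, and player-$\eta$ goes from $a_i'$ to $a_{i+1}$ at cost $\chi_i$. With $\pi$ ranging over the permutations of $\{1,\dots,k\}$, set

$$
S_\xi=\min_\pi\sum_iD_R(a_i,a'_{\pi(i)}),\qquad S_\eta=\min_\pi\sum_iD_R(a_{i+1},a'_{\pi(i)}).
$$

The *excess* of the exchange is

$$
E(R)=\Big(\sum_ic_i-S_\xi\Big)+\Big(\sum_i\chi_i-S_\eta\Big).
$$

Both brackets are nonnegative, because $D(a_i,a_i')\le c_i$ and $D(a_{i+1},a_i')\le\chi_i$. The excess vanishes when each player's moves realize an optimal assignment.

**Definition 2 (Threshold).** Let $\gamma_k(R)$ be the infimum of $E(R)$ over the exchanges of length $k$. With $\inf\emptyset=\infty$, define

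$$R^*=\inf\{R\ge0:\ \gamma_k(R)=0\text{ for every }k\}.$$

**Proposition 1.**

(i) We have $R<R^*$ if and only if $\gamma_k(R)>0$ for some $k$. Moreover $R^*\ge\max(\inf c,\inf\chi)$.

(ii) If $(\tilde c,\tilde\chi)$ is within $\zeta c_0$ of $(c,\chi)$, with $\zeta<1$, then $\tilde\gamma_k(R)\ge(1-\zeta)\gamma_k(R)-4\zeta kR$.

*Proof.* Each $\gamma_k$ is nonincreasing and $2k$-Lipschitz in $R$, and $S_\xi,S_\eta\le kR$. This gives (i). In (ii), the cost of every word is multiplied by a factor in $[1-\zeta,1+\zeta]$. Hence $\tilde E\ge(1-\zeta)E-2\zeta(S_\xi+S_\eta)$. ∎

**Proposition 2.**

(i) Suppose that, for some $h>0$, every impulse of one given player can be undone by an impulse of the opponent that is cheaper by at least $h$. Then $R^*=\infty$.

(ii) Suppose that the jumps are translations by elements of convex cones $U_\eta\subset U_\xi$, and that the costs are subadditive and state independent. If Cosso's condition $c(\xi_1+\eta+\xi_2)\le c(\xi_1)-\chi(\eta)+c(\xi_2)-h$ holds with $h>0$, then $R^*=\infty$.

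(iii) Suppose that the jumps are all translations of $\mathbb R^n$, with costs $\bar c(\|\xi\|)$ and $\bar\chi(\|\eta\|)$, where $\bar c,\bar\chi$ are positive, nondecreasing and affine on $[0,\infty)$. If $\bar c$ and $\bar\chi$ never meet, then $R^*=\infty$. Otherwise $R^*=\bar c(r_0)$, where $r_0\geq0$ is their first meeting point.

*Proof.* (i) Undoing a word in reverse order gives $D(a_1,a_1')\le c_1-h$ or $D(a_2,a_1')\le\chi_1-h$. Thus $\gamma_1\ge h$.

(ii) Take $k=2$, and put $\xi_i=a_i'-a_i$ and $\eta=a_2-a_1'$. The transposition gives
$$S_\xi\le c(\xi_1+\eta+\xi_2)+\chi(\eta)\le c_1+c_2-h.$$
Thus $\gamma_2\ge h$.

(iii) If the functions never meet, their difference has constant sign and is bounded away from zero, so (i) applies. If $r_0=0$, then $R^*\ge\bar c(r_0)$ by Proposition 1.

Let $r_0>0$, and say $\bar c>\bar\chi$ on $[0,r_0)$; the other case is symmetric. For $R<\bar c(r_0)$,
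$$\gamma_1(R)\ge\inf_{r\ge0}\big[\bar c(r)-\min(\bar\chi(r),R)\big]>0 .$$
So again $R^*\ge\bar c(r_0)$.

For the reverse inequality, $\min(\bar c,\bar\chi)$ is concave and nondecreasing, hence subadditive. Therefore $D(a,a')=\min(\bar c,\bar\chi)(\|a-a'\|)$ for $a\ne a'$. Consider the exchange that goes back and forth $k$ times between two points at distance $r$. Its excess at $R=\bar c(r_0)$ tends to $0$ as $r\downarrow r_0$. ∎

### 2.4 Dynamic Programming Principle

Call a control *quiet* if it has no impulse at time $0$. Let $W^\pm$ be the values obtained when both players are restricted to quiet controls. Since a player may refrain from all impulses, $V^\pm$ and $W^\pm$ take values in $[\inf f/\lambda,\sup f/\lambda]$.

A *stopping rule* is a map $\sigma(\mu,\nu)\in[0,\infty)$ that takes the same value at every pair agreeing with $(\mu,\nu)$ on $[0,\sigma(\mu,\nu)]$.

**Theorem 1 (Dynamic Programming Principle).** Let $\sigma$ be a stopping rule. In the definitions of $V^\pm$ and $W^\pm$, the payoff $J$ may be replaced by
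$$\Pi=J_\sigma+e^{-\lambda\sigma}W^\pm(y(\sigma)).$$
In particular,

$$V^\pm=\min\{\mathcal NW^\pm,\max(\mathcal MW^\pm,W^\pm)\}.\tag{1}$$

*Proof.* We treat the lower values. The upper values are handled by exchanging the players. The *tail* of a control is its restriction to $(\sigma,\infty)$, shifted to the origin, and it is quiet. The payoff equals $J_\sigma$ plus $e^{-\lambda\sigma}$ times the payoff of the tails from $y(\sigma)$.

For each $z$ choose an $\varepsilon$-optimal strategy $\beta_z$ for $W^-(z)$. Given $\beta$, let $\tilde\beta(\mu)$ follow $\beta(\mu)$ on $[0,\sigma]$, where $\sigma=\sigma(\mu,\beta(\mu))$. Afterwards let it follow $\beta_{y(\sigma)}$ applied to the tail of $\mu$. If two controls agree on $[0,t]$, then either both stopping times exceed $t$, or the stopping times and the states $y(\sigma)$ coincide. So $\tilde\beta$ is a strategy, and $J(x;\mu,\tilde\beta(\mu))\le\Pi(\mu,\beta(\mu))+\varepsilon$.

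Conversely, fix $\beta$ and $\mu$. Replacing the tail of $\mu$ by a quiet control $\mu'$ changes neither $\sigma$ nor the play on $[0,\sigma]$. The tail of the response, as a function of $\mu'$, is a strategy of the quiet game. Some $\mu'$ therefore yields a total payoff of at least $\Pi(\mu,\beta(\mu))-\varepsilon$. This proves the first assertion.

Now take $\sigma=0$. If player-$\eta$ intervenes, the result does not depend on the opponent's action, and his best result is $\mathcal NW^\pm$. If he does not, player-$\xi$ can obtain $\max(\mathcal MW^\pm,W^\pm)$. Either order of optimization gives (1). ∎

## 3 Viscosity Characterization of the Game

We write $w^*$ and $w_*$ for the upper and lower semicontinuous envelopes of a function $w$.

**Definition 3 (Viscosity Solution).**

(i) A bounded upper semicontinuous function $u$ is a *sub-solution* of (Q) if $u\le\mathcal Nu$ and
$$\lambda u(x)+H(x,D\phi(x))\le0$$
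whenever $\phi\in C^1$, $u-\phi$ has a local maximum at $x$, and $u(x)>(\mathcal Mu)^*(x)$.

(ii) A bounded lower semicontinuous function $v$ is a *super-solution* if, at every $x$ with $v(x)<(\mathcal Nv)_*(x)$, we have $v(x)\ge\mathcal Mv(x)$ and
$$\lambda v(x)+H(x,D\phi(x))\ge0$$
whenever $\phi\in C^1$ and $v-\phi$ has a local minimum at $x$.

(iii) A *solution* is both a sub-solution and a super-solution.

For BUC functions this is the usual definition, since the obstacles are then continuous and the points admitting a test function are dense.

### 3.1 A Useful Lemma

The following selection argument is standard [2, 11].

**Lemma 1.** Let $\phi\in C^1$ and $\Gamma=\lambda\phi-\langle D\phi,b\rangle-f$.

If $\lambda\phi(\bar x)+H(\bar x,D\phi(\bar x))>0$, there are $\delta>0$ and a Borel map $\Psi:A\to B$, constant when $H=H^+$, such that $\Gamma(x;\theta_1,\Psi(\theta_1))\ge\delta$ for all $\theta_1$ and all $x$ near $\bar x$.

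If that quantity is negative, there are $\delta>0$ and a Borel map $\Psi:B\to A$, constant when $H=H^-$, such that $\Gamma(x;\Psi(\theta_2),\theta_2)\le-\delta$ for all $\theta_2$ and all $x$ near $\bar x$.

*Proof.* The constant cases follow from the definition of $H^\pm$ and uniform continuity. In the other cases, each control of the opponent has a reply giving a strict inequality at $\bar x$. This inequality persists on a neighborhood of the control. Take a finite subcover and use the first applicable reply. ∎

### 3.2 Viscosity Characterization

**Theorem 2.** The functions $(W^\pm)^*$ and $(W^\pm)_*$ are, respectively, a sub-solution and a super-solution of (Q) with $H=H^\pm$.

*Proof.* Let $W$ be $W^-$ or $W^+$, and put $u=W^*$, $v=W_*$. We apply Theorem 1 with $\sigma$ equal to the minimum of $h>0$ and the first impulse time of either player. Note that $\|y(\sigma^-)-x\|\le h\|b\|_\infty$. Continuous controls that are not specified are taken constant.

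**Step 1: $u\le\mathcal Nu$.** Fix a word $\omega$ of player-$\eta$. He can arrange that $\omega$ is the word executed at time $\sigma$.

- In the lower game, he plays it at time $h$ or at the opponent's first impulse time, whichever comes first.
- In the upper game, given $\alpha$, let $\tau>0$ be the first impulse time in the response to his control without impulses. He plays $\omega$ at time $\min(h,\tau/2)$. By non-anticipation, $\alpha$ gives no earlier impulse.

In both cases
$$\Pi\le h\|f\|_\infty+e^{-\lambda\sigma}\big[\chi(y(\sigma^-),\omega)+u(y(\sigma^-)\cdot\omega)\big].$$
Let $h\to0$ and $x\to\bar x$, with $W(x)\to u(\bar x)$. We get $u(\bar x)\le\chi(\bar x,\omega)+u(\bar x\cdot\omega)$.

**Step 2: the obstacle inequality for $v$.** Let player-$\xi$ play a single word $\omega$, at time $h$. At time $\sigma$, either player-$\eta$ intervenes or $\omega$ is executed. Passing to the limit as before,
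$$v(\bar x)\ge\min\{(\mathcal Nv)_*(\bar x),\ v(\bar x\cdot\omega)-c(\bar x,\omega)\}.$$
Hence $v(\bar x)<(\mathcal Nv)_*(\bar x)$ implies $v(\bar x)\ge\mathcal Mv(\bar x)$.

**Step 3: the differential inequalities.** Let $u-\phi$ have a local maximum at $\bar x$, with $\phi(\bar x)=u(\bar x)>(\mathcal Mu)^*(\bar x)$. Suppose that $\lambda\phi+H>0$ at $\bar x$. For some $\delta>0$, on a ball around $\bar x$, we have $u\le\phi$, $\mathcal Mu\le\phi-\delta$, and the conclusion of Lemma 1.

Let player-$\eta$ use $\Psi$ and no impulse. This is a strategy in the lower game and a control in the upper game. For a fixed small $h$ and $x$ near $\bar x$, the state stays in the ball before $\sigma$, and

$$\int_0^\sigma fe^{-\lambda t}dt+e^{-\lambda\sigma}\phi(y(\sigma^-))=\phi(x)-\int_0^\sigma\Gamma e^{-\lambda t}dt .$$

Either player-$\xi$ intervenes at $\sigma$, or $\sigma=h$. In both cases $\Pi\le\phi(x)-\delta e^{-\lambda h}\min(h,1)$. By Theorem 1, $W(x)$ obeys the same bound. This contradicts $W^*(\bar x)=\phi(\bar x)$.

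For the super-solution, normalize $\phi(\bar x)=v(\bar x)<(\mathcal Nv)_*(\bar x)$ and suppose that $\lambda\phi+H<0$ at $\bar x$. Near $\bar x$ we have $v\ge\phi$ and $\mathcal Nv\ge\phi+\delta$. Let player-$\xi$ use the second map of Lemma 1 and no impulse. Then $\Pi\ge\phi(x)+\delta e^{-\lambda h}\min(h,1)$, which contradicts $W_*(\bar x)=\phi(\bar x)$. ∎

## 4 Uniqueness of the Viscosity Solution

### 4.1 Comparison and Existence of the Value

**Theorem 3 (Comparison Theorem).** Let $H$ be $H^-$ or $H^+$. Let $u$ be a sub-solution and $v$ a super-solution of (Q). Then

$$\Theta:=\lim_{r\downarrow0}\ \sup_{\|x-y\|\le r}\big(u(x)-v(y)\big)\le(R_f-R^*)^+ .$$

*Proof.* Assume $\Theta>0$. We show that $\gamma_k(R_f-\Theta)=0$ for all $k$, which gives $R^*\le R_f-\Theta$.

**Step 1: a priori bounds.** Let $x_\varepsilon$ maximize $u(x)-\varepsilon\|x\|^2$. As $\varepsilon\to0$, we have $u(x_\varepsilon)\to\sup u$ and $\varepsilon x_\varepsilon\to0$. Since $(\mathcal Mu)^*\le\sup u-c_0$, the differential inequality holds at $x_\varepsilon$ for small $\varepsilon$. It gives $u\le\sup f/\lambda$. Similarly, $(\mathcal Nv)_*\ge\inf v+c_0$ gives $v\ge\inf f/\lambda$.

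Write $x^j\sim y^j$ when $\|x^j-y^j\|\to0$. By the definition of $\Theta$,

$$x^j\sim y^j\quad\Longrightarrow\quad\limsup_j\big(u(x^j)-v(y^j)\big)\le\Theta.\tag{2}$$

Call a sequence $(z^j)$ *critical at level $\ell$* if there are $x^j\sim y^j\sim z^j$ with $u(x^j)\to\ell$ and $v(y^j)\to\ell-\Theta$. Such a sequence exists. All levels lie in $[\inf f/\lambda+\Theta,\ \sup f/\lambda]$, an interval of length $R:=R_f-\Theta$.

**Step 2: a critical sequence can be continued.** Let $(z^j)$ be critical at level $\ell$. We claim that, along a subsequence, there are words $\omega^j$ of bounded length such that $(z^j\cdot\omega^j)$ is critical at some level $\ell'$ and one of the following holds.

- **(N)** The words belong to player-$\eta$, and $\chi(z^j,\omega^j)\to\ell-\ell'$.
- **(M)** The words belong to player-$\xi$, and $c(z^j,\omega^j)\to\ell'-\ell$. Moreover, there are $\hat y^j\sim z^j$ with $v(\hat y^j)\to\ell-\Theta$ and $v(\hat y^j)\ge\mathcal Mv(\hat y^j)$.

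Take $x^j,y^j$ as in the definition, and put $\varepsilon_j=\|x^j-y^j\|+1/j$. Let $(\hat x^j,\hat y^j)$ maximize

$$u(x)-v(y)-\|x-y\|^2/\varepsilon_j-\|x-x^j\|^2 .$$

The maximum is at least $\Theta-o(1)$, so $\hat x^j\sim\hat y^j$. By (2), both penalty terms tend to zero and $u(\hat x^j)-v(\hat y^j)\to\Theta$. Applying (2) to the pairs $(\hat x^j,y^j)$ and $(x^j,\hat y^j)$, we obtain $u(\hat x^j)\to\ell$ and $v(\hat y^j)\to\ell-\Theta$.

If both differential inequalities held for infinitely many $j$, we would have

$$\lambda\big(u(\hat x^j)-v(\hat y^j)\big)\le2C_b\frac{\|\hat x^j-\hat y^j\|^2}{\varepsilon_j}+C_f\|\hat x^j-\hat y^j\|+2\|b\|_\infty\|\hat x^j-x^j\|\to0 ,$$

which is impossible. Along a subsequence, one of two cases therefore occurs.

*Case 1: $v(\hat y^j)\ge(\mathcal Nv)_*(\hat y^j)$.* There are $\tilde y^j\sim\hat y^j$ and words $\omega^j$ of player-$\eta$ with

$$v(\tilde y^j\cdot\omega^j)\le v(\hat y^j)-\chi(\tilde y^j,\omega^j)+1/j,\qquad u(\hat x^j\cdot\omega^j)\ge u(\hat x^j)-\chi(\hat x^j,\omega^j).$$

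The second inequality comes from $u\le\mathcal Nu$. The first bounds the costs. By (F), the two end points are $\sim z^j\cdot\omega^j$, and both costs equal $\chi(z^j,\omega^j)+o(1)$. Pass to a subsequence on which this cost converges. By (2), both inequalities become equalities in the limit, which gives (N).

*Case 2: $v(\hat y^j)\ge\mathcal Mv(\hat y^j)$ and $u(\hat x^j)\le(\mathcal Mu)^*(\hat x^j)$.* There are $\tilde x^j\sim\hat x^j$ and words $\omega^j$ of player-$\xi$ with

$$u(\tilde x^j\cdot\omega^j)\ge u(\hat x^j)+c(\tilde x^j,\omega^j)-1/j,\qquad v(\hat y^j\cdot\omega^j)\le v(\hat y^j)+c(\hat y^j,\omega^j).$$

The same argument gives (M).

**Step 3: construction of exchanges.** Fix $k$ and iterate Step 2. The level rises by at least $c_0$ in case (M) and falls by at least $c_0$ in case (N). So only boundedly many consecutive steps have the same type. Concatenate the words within each such run.

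After finitely many extractions we obtain, for each $j$, an exchange of length $k$. Its points $a_i^j$ and $a_i'^j$ form critical sequences at levels $\ell_i$ and $\ell_i'$, and

$$c_i^j\to\ell_i'-\ell_i,\qquad\chi_i^j\to\ell_i'-\ell_{i+1}.\tag{3}$$

We iterate long enough that each of $a_1^j,\dots,a_{k+1}^j$ starts a step of type (M).

**Step 4: the excess tends to zero.** We claim that, for $i\le k+1$ and $m\le k$,

$$\liminf_jD_R(a_i^j,a_m'^j)\ge\ell_m'-\ell_i.\tag{4}$$

Since $\ell_m'-\ell_i\le R$, it suffices to consider a subsequence on which $D^j:=D(a_i^j,a_m'^j)$ is bounded. Choose possibly empty words $\omega^j,\varpi^j$ with
$$c(a_i^j,\omega^j)+\chi(a_m'^j,\varpi^j)\le D^j+1/j,\qquad a_i^j\cdot\omega^j\sim a_m'^j\cdot\varpi^j .$$
Take $x^j\sim a_m'^j$ with $u(x^j)\to\ell_m'$, and take $\hat y^j\sim a_i^j$ as in (M). Then

$$u(x^j)-v(\hat y^j)\le u(x^j\cdot\varpi^j)-v(\hat y^j\cdot\omega^j)+\chi(x^j,\varpi^j)+c(\hat y^j,\omega^j).$$

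The left side tends to $\ell_m'-\ell_i+\Theta$. By (F) and (2), the right side is at most $\Theta+D^j+o(1)$. This proves (4).

Sum (4) along any permutation. We get $\liminf S_\xi^j\ge\sum_i(\ell_i'-\ell_i)$ and $\liminf S_\eta^j\ge\sum_i(\ell_i'-\ell_{i+1})$. By (3), the excess $E^j(R)$ tends to $0$. Hence $\gamma_k(R)=0$. ∎

**Theorem 4.** Assume [H$_b$], [H$_f$], [H$_g$] and [H$_{c,\chi}$].

(i) Under Isaacs' condition, $\|V^+-V^-\|_\infty\le(R_f-R^*)^+$.

(ii) If $R_f\le R^*$, then $V^\pm$ is BUC and is the unique bounded viscosity solution of (Q) with $H=H^\pm$. If Isaacs' condition also holds, the game has a value.

*Proof.* (i) Theorems 2 and 3 give the bound for $\|W^+-W^-\|_\infty$. The right side of (1) is monotone in $W^\pm$ and commutes with the addition of constants. So the bound passes to $V^\pm$.

(ii) Apply Theorem 3 to $(W^\pm)^*$ and $(W^\pm)_*$. The inequality $\Theta\le0$ shows that $W^\pm$ is uniformly continuous. It is therefore a solution, and Theorem 3 gives uniqueness. We have $W^\pm\le\mathcal NW^\pm$, and $W^\pm\ge\mathcal MW^\pm$ wherever that inequality is strict. Thus (1) gives $V^\pm=W^\pm$. The last assertion follows from (i). ∎

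**Remark 1.** The order of the obstacles in (Q) reflects the priority of player-$\eta$. The reversed order, also considered in [7], would force $V^\pm\ge\mathcal MV^\pm$, and this can fail. Take $n=1$, $b=0$, $c=\chi=1$ and $g_\xi=-g_\eta=(1-|x|)^+$, with $f(-1)=0$ and $f(1)=3\lambda$. Then $V^\pm(0)\le1<2\le\mathcal MV^\pm(0)$.

### 4.2 Regularity and Stability

In this subsection $R_f\le R<R^*$, and $V$ is $V^-$ or $V^+$. Thus $\operatorname{osc}V\le R$. Fix $k$ with $\gamma:=\gamma_k(R)>0$. Define the *slack* of a move $(x,\omega)$ by

$$
s=\begin{cases}V(x\cdot\omega)+\chi(x,\omega)-V(x)&\text{for player-}\eta,\\ \max\{V(x)-V(x\cdot\omega)+c(x,\omega),\ \mathcal MV(x)-V(x)\}&\text{for player-}\xi.\end{cases}
$$

The slack is nonnegative; in the second line, the two entries have a nonnegative sum. The cost of the move is at most $s+R$.

**Lemma 2.** There are constants $m,K$, depending only on $k,\gamma,R,c_0$, and a function $\psi\in C^1(\mathbb R^n;[0,2m])$ with bounded gradient, such that every move satisfies

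$$\psi(x)-\psi(x\cdot\omega)\ge1-Ks.\tag{5}$$

*Proof.* Put
$$m_0=\lceil2R/c_0\rceil+1,\qquad m=(2k+1)m_0,\qquad\kappa=\min\Big\{\frac{c_0}2,\frac{\gamma}{4k(m_0+1)}\Big\}.$$
We first show that any $m+1$ successive moves include one with slack greater than $\kappa$.

Suppose not. Then $V$ rises by at least $c_0/2$ along each move of player-$\xi$, and falls by at least $c_0/2$ along each move of player-$\eta$. Each run of one player has at most $m_0$ moves, so there are at least $2k+2$ runs. They contain an exchange of length $k$ in which all of $a_1,\dots,a_{k+1}$ start moves of player-$\xi$. For this exchange,

$$c_i\le V(a_i')-V(a_i)+m_0\kappa,\qquad\chi_i\le V(a_i')-V(a_{i+1})+m_0\kappa .$$

We also have $\mathcal MV(a_i)\le V(a_i)+\kappa$ and $V\le\mathcal NV$. Since $V$ is uniformly continuous, these give $D_R(a_i,a_j')\ge V(a_j')-V(a_i)-\kappa$. Hence $E(R)\le2k(m_0+1)\kappa<\gamma$, a contradiction.

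Set $K=(2m+3)/\kappa$. Let $\psi_0(x)$ be the supremum of $\sum_i(2-Ks_i)$ over all finite successions of moves from $x$, including the empty one. Each block of $m+1$ moves contributes at most $-1$, so $0\le\psi_0\le2m$.

Successions with a nonnegative sum have boundedly many moves and bounded slacks. They therefore contain boundedly many impulses, and by (F) the function $\psi_0$ is uniformly continuous. Finally, $\psi_0(x)\ge2-Ks+\psi_0(x\cdot\omega)$. A mollification of $\psi_0$ within $1/2$ in the supremum norm satisfies (5). ∎

**Theorem 5.** Let $R_f\le R<R^*$.

(i) There are $\varepsilon,C>0$ such that, if $(\tilde c,\tilde\chi)$ is at distance $d\le\varepsilon$ from $(c,\chi)$, the corresponding values satisfy $\|\tilde V^\pm-V^\pm\|_\infty\le Cd$.

(ii) If $b=0$, then $\varepsilon$ and $C$ can be chosen to depend only on $R$ and $g_\xi,g_\eta,c,\chi$. The estimate then holds between any two pairs of costs within $\varepsilon$ of $(c,\chi)$.

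(iii) The functions $V^\pm$ are Hölder continuous.

*Proof.* (i) Let $\zeta=d/c_0$ be so small that $\zeta\le1/2$, $\zeta(RK+1)\le1$ and $\tilde\gamma_k(R)\ge\gamma/2$; see Proposition 1. Put

$$Y=\zeta R\big(\psi+\|b\|_\infty\|D\psi\|_\infty/\lambda\big).$$

The cost of a move changes by an amount $e\le\zeta(s+R)$ in absolute value. By (5),

$$Y(x)-Y(x\cdot\omega)-e\ge-\zeta(RK+1)s\ge-s.\tag{6}$$

We check that $v=V+Y$ is a super-solution and $u=V-Y$ is a sub-solution for the new costs. Since $\lambda Y\ge\|b\|_\infty\|DY\|$, each differential inequality satisfied by $V$ passes to $v$ or to $u$. It remains to check the obstacles.

- If $V(x)=\mathcal NV(x)$, there are moves of player-$\eta$ with $s\to0$. By (6), $v(x)-v(x\cdot\omega)-\tilde\chi\ge-2s$. Hence $v(x)\ge\tilde{\mathcal N}v(x)$.
- Otherwise $V(x)\ge\mathcal MV(x)$, and the super-solution differential inequality holds at $x$. Each move of player-$\xi$ then has $s=V(x)-V(x\cdot\omega)+c$. So (6) gives $v(x)\ge\tilde{\mathcal M}v(x)$.
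- For all moves of player-$\eta$, (6) gives $u(x\cdot\omega)+\tilde\chi-u(x)\ge0$. Hence $u\le\tilde{\mathcal N}u$.
- If $V(x)>\mathcal MV(x)$, the sub-solution differential inequality holds at $x$. Otherwise take words approaching the supremum $\mathcal MV(x)$. Their slack tends to $\mathcal MV(x)-V(x)$, so (6) gives $u(x)\le\tilde{\mathcal M}u(x)$.

Theorems 3 and 4, applied to the new costs, yield $|\tilde V-V|\le Y$.

(ii) If $b=0$, then $Y\le2mR\zeta$, and all constants depend only on $k,\gamma,R,c_0$. Any nearby pair of costs can serve as the reference pair, with $\gamma/2$ and $c_0/2$ in place of $\gamma$ and $c_0$.

(iii) Let $L\ge1$ be a Lipschitz constant for the end points and costs of words with at most $(R+1)/c_0$ impulses. Put $L'=2(1+\log L)$, and choose $\varrho\in(0,1]$ with
$$\varrho\big(C_b+L'\|b\|_\infty\|D\psi\|_\infty\big)\le\lambda/2 .$$
Set $G=e^{\varrho L'\psi}\ge1$ and

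$$\Phi(x,y)=V(x)-V(y)-\Lambda G(x)\|x-y\|^\varrho .$$

It suffices to show that $\Phi\le0$ for large $\Lambda$. Suppose that $\sup\Phi>0$, and let $(x,y)=(x_j,y_j)$ maximize $\Phi-\|x\|^2/j$. Then $\Phi(x,y)\to\sup\Phi$ and $x/j\to0$. For large $j$, the distance $r=\|x-y\|$ is bounded away from $0$, and $r\le(R/\Lambda)^{1/\varrho}\le1$.

If both differential inequalities hold and $\Lambda\ge2C_f/\lambda$, then

$$\lambda(V(x)-V(y))\le C_fr+\tfrac\lambda2\Lambda G(x)r^\varrho+o(1)\le\lambda\Lambda G(x)r^\varrho+o(1).$$

This is impossible for large $j$. So either $V(y)=\mathcal NV(y)$, or $V(y)\ge\mathcal MV(y)$ and $V(x)\le\mathcal MV(x)$. Choose $\omega$ to be $1/j$-optimal for $\mathcal NV(y)$ in the first case, and for $\mathcal MV(x)$ in the second. Then

$$V(x\cdot\omega)-V(y\cdot\omega)\ge V(x)-V(y)-Lr-1/j .$$

By the uniform continuity of $V$ and $\mathcal MV$, the slack of $(x,\omega)$ is at most $1/(2K)$ for large $\Lambda$ and $j$. So (5) gives $G(x\cdot\omega)\le(eL)^{-\varrho}G(x)$. If also $\Lambda(1-e^{-\varrho})\ge L+1$, we obtain
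$$\Phi(x\cdot\omega,y\cdot\omega)\ge\Phi(x,y)+r-1/j.$$
The right side exceeds $\sup\Phi$ for large $j$, a contradiction. ∎

## 5 Optimality of the Threshold

In this section $b=0$ and $f=\lambda F(x)$, with $F$ bounded and Lipschitz. Isaacs' condition then holds.

### 5.1 Useful Lemmas and Examples

**Lemma 3.** Let $X\subset\mathbb R^n$ be stable under all impulses, and let $u,v:X\to\mathbb R$ be bounded.

(i) Suppose that $v(x\cdot\xi)\le v(x)+c(x,\xi)$ for all $x,\xi$. Suppose also that, wherever $v(x)<F(x)$, player-$\eta$ has a word with $v(x)\ge v(x\cdot\omega)+\chi(x,\omega)$. Then $V^-\le v$ on $X$.

(ii) Suppose that $u(x)\le u(x\cdot\eta)+\chi(x,\eta)$ for all $x,\eta$. Suppose also that, wherever $u(x)>F(x)$, player-$\xi$ has a word with $u(x)\le u(x\cdot\omega)-c(x,\omega)$. Then $V^+\ge u$ on $X$.

*Proof.* (i) Each such word lowers $v$ by at least $c_0$. After concatenation, we may assume that it ends in $\{v\ge F\}$.

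Let $0=t_0<t_1<\cdots$ list the time $0$ and the impulse times of player-$\xi$, with $t_{j+1}=\infty$ after the last one. Player-$\eta$ plays the word at time $t_j+\varepsilon2^{-j}$, provided that this time is less than $t_{j+1}$ and $v<F$ at the current state. This defines a strategy.

The function $t\mapsto J_t+e^{-\lambda t}v(y(t))$ starts at or below $v(x)$ and has no upward jump. Its derivative $\lambda e^{-\lambda t}(F-v)(y(t))$ is positive only on a set of measure at most $2\varepsilon$. Hence $J\le v(x)+2\varepsilon\lambda\|F-v\|_\infty$.

The players never intervene simultaneously under this strategy, so the proof of (ii) is symmetric. ∎

**Example 1.** Let $n=1$, $x\cdot\xi=1$, $x\cdot\eta=0$, $c=\chi=1$, and $F=R\min(x^+,1)$ with $R>1$. All hypotheses of [7] hold. Proposition 1 and the exchanges between $0$ and $1$ give $R^*=1$.

For every $a\in[0,R-1]$, the function $w_a=\min\{\max(F,a),a+1\}$ solves (Q), because $\mathcal Mw_a=a$ and $\mathcal Nw_a=a+1$. Lemma 3 with $v=w_0$ and $u=w_{R-1}$ gives $V^+(0)-V^-(0)\ge R-1$. Thus the bounds in Theorems 3 and 4 are attained.

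**Example 2.** In $\mathbb R^2$, give each player one action. Player-$\xi$ sets $x_1=1$, player-$\eta$ sets $x_1=0$, and $x_2$ is unchanged. Let $F=4\min(x_1^+,1)$, and take any costs within $1/4$ of $(2+\sin x_2,\,2)$.

For some $x_2$, the cost of player-$\xi$ at $(0,x_2)$ and that of player-$\eta$ at $(1,x_2)$ have a common value $a\le9/4$. Apply Lemma 3 on these two points, with $v=ax_1$ and $u=v+4-a$. It gives $V^+-V^-\ge7/4$ there.

Now assume that $R^*<\infty$. Call an exchange *$\delta$-tight* if there are numbers $\ell_i,\ell_j'\in[0,R^*]$ such that, for all indices,

$$\ell_j'-\ell_i\le D(a_i,a_j'),\qquad c_i\le\ell_i'-\ell_i+\delta,\qquad\chi_i\le\ell_i'-\ell_{i+1}+\delta.\tag{7}$$

Call it *closed* if moreover $a_{k+1}=a_1$ and $\ell_{k+1}=\ell_1$. We also introduce a compactness condition.

**[H$_{cl}$]** For all $C,\delta>0$, the pairs $(x,\eta)$ with $\chi(x,\eta)\le C$ can be divided into finitely many classes with the following property. If $(x,\eta)$ and $(\tilde x,\tilde\eta)$ lie in the same class, some action $\hat\eta$ satisfies $\tilde x\cdot\hat\eta=x\cdot\eta$ and $\chi(\tilde x,\hat\eta)\le\chi(\tilde x,\tilde\eta)+\delta$.

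Grouping pairs by nearby landing points shows that [H$_{cl}$] holds in each of these cases:

- the impulses of player-$\eta$ land in a finite set;
- $x\cdot\eta=\eta$ ranges over a compact set, and $\chi$ is uniformly continuous;
- $x\cdot\eta=x+\eta$ with $\eta\in\mathbb R^n$, and $\chi$ is continuous and tends to infinity with $\|x\|+\|\eta\|$.

**Lemma 4.** If $R^*<\infty$, there are $\delta$-tight exchanges of every length, for every $\delta>0$. Under [H$_{cl}$], or in the setting of Proposition 2(iii), there is a closed one for every $\delta>0$.

*Proof.* Take an exchange of large length $k$ with $E(R^*)\le1$. By the duality theorem for the assignment problem [15], there are real numbers $\ell_i,\ell_j'$, for $i,j\le k$, with

$$\ell_j'-\ell_i\le D_{R^*}(a_i,a_j'),\qquad\sum_j\ell_j'-\sum_i\ell_i=S_\xi .$$

Add a constant so that $\min_i\ell_i=0$. Then $\ell_j'\le R^*$. Replace $\ell_j'$ by $\max(\ell_j',0)$ and $\ell_i$ by $\min(\ell_i,R^*)$. This preserves the constraints and does not decrease the sum, which therefore remains $S_\xi$.

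The defects $c_i-(\ell_i'-\ell_i)$, for $i\le k$, and $\chi_i-(\ell_i'-\ell_{i+1})$, for $i<k$, are nonnegative. Those of the first kind add up to $\sum c_i-S_\xi$. Those of the second kind add up to at most $\sum\chi_i-S_\xi+R^*$. The two assignment problems differ in one row, so $S_\eta\le S_\xi+R^*$. The total defect is thus at most $1+2R^*$, whatever $k$ is. For large $k$, some block of consecutive rounds of the prescribed length has total defect at most $\delta$.

Assume [H$_{cl}$], and apply it with $C=R^*+\delta$. In a long enough $\delta$-tight exchange there are $i<j$ such that $|\ell_{i+1}-\ell_{j+1}|\le\delta$ and the impulses arriving at $a_{i+1}$ and $a_{j+1}$ lie in the same class. Redirect the latter impulse to $a_{i+1}$. Rounds $i+1,\dots,j$ then form a closed $3\delta$-tight exchange.

In the setting of Proposition 2(iii), go back and forth between two points at a distance $r$ slightly larger than $r_0$. Use $\ell_1=\ell_2=0$ and $\ell_1'=R^*$. ∎

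### 5.2 Failure Above the Threshold

**Theorem 6.** Let $R>R^*$ and $\varepsilon,C,\lambda>0$. There are a Lipschitz function $f=\lambda F$ with $R_f\le R$, a point $x_0$, and two pairs of costs $(c^0,\chi^0)$, $(c^1,\chi^1)$ within $\varepsilon$ of $(c,\chi)$ such that, for $b=0$,

$$V^+[c^1,\chi^1](x_0)-V^-[c^0,\chi^0](x_0)>C\,\operatorname{dist}\big((c^0,\chi^0),(c^1,\chi^1)\big).$$

Under [H$_{cl}$], or in the setting of Proposition 2(iii), the two pairs can be taken equal. The resulting game then has no value.

*Proof.* Put $\zeta=2\delta/c_0$ and $\Delta=\zeta R^*+3\delta$. Choose $\delta>0$ so small that $\zeta\le1/2$, $\Delta\le\varepsilon$ and $4\delta\le R-R^*$. Take a $\delta$-tight exchange of length $k>C$. For the last assertion, take instead a closed one, traversed twice.

**Step 1: two potentials.** Let $d_c(a,y)$ and $d_\chi(a,y)$ be the infima of the costs of possibly empty words leading from $a$ to $y$. Define

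$$p(y)=\min\big\{R^*,\min_i[\ell_i+d_c(a_i,y)]\big\},\qquad q(y)=\max\big\{0,\max_j[\ell_j'-d_\chi(a_j',y)]\big\}.$$

These functions satisfy

$$p(x\cdot\xi)\le p(x)+c(x,\xi),\qquad q(x)\le q(x\cdot\eta)+\chi(x,\eta).\tag{8}$$

By (7), $0\le q\le p\le R^*$. Since there are finitely many pairs $(a_i,a_j')$, there is also $r>0$ such that $q(y')\le p(y)+\delta$ whenever $\|y-y'\|\le r$. Hence the Lipschitz function

$$F_0(y)=\sup_{y'}\big[q(y')-\delta-R^*\|y-y'\|/r\big]$$

satisfies $q-\delta\le F_0\le p$.

We have $p(a_i)\le\ell_i$ and $q(a_i')\ge\ell_i'$. By (7) and (8), the set $Z=\{p-q\le\delta\}$ contains all the points $a_i'$ and $a_{i+1}$, for $1\le i\le k$. Moreover,
$$p(a_i')-p(a_i)\ge c_i-\delta,\qquad q(a_i')-q(a_{i+1})\ge\chi_i-\delta .$$
Together with (8), this shows that each single impulse of player-$\xi$ in the exchange raises $p$ by an amount in $[c-\delta,c]$. Likewise, each single impulse of player-$\eta$ lowers $q$ by an amount in $[\chi-\delta,\chi]$.

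**Step 2: a walk without repetition.** Put $Q=p$ on $Z$ and $Q=q$ elsewhere, so that $q\le Q\le q+\delta$. Split the exchange, from $a_1'$ onward, into single impulses, called steps. This gives a walk $x_0,\dots,x_T$ with $T\ge k$.

Give time $t$ the height $h_t=p(x_t)$ if it begins or ends a step of player-$\xi$. Give it the height $h_t=Q(x_t)$ if it begins or ends a step of player-$\eta$. This is consistent, because the player changes only at points of $Z$. Heights strictly rise along steps of player-$\xi$ and strictly fall along steps of player-$\eta$.

- *Open case.* No pair $(x_t,h_t)$ is repeated. Put $w_t=1-t/T$. Here $x_0,x_T\in Z$.
- *Closed case.* Some pair is repeated. Keep a shortest portion of the walk between two equal pairs, regard it as a cycle, and put $w_t=1$. Both players occur in the cycle. The player still changes only in $Z$, since a change at the seam forces $p=Q$ there. Renumber so that $x_0\in Z$.

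A closed exchange traversed twice leads to the closed case.

Let $X$ be the set of points of the retained walk. Let $X_\xi$ consist of $X\cap Z$ and the end points of the steps of player-$\xi$, and define $X_\eta$ likewise. Each $x\in X_\eta$ occurs with height $Q(x)$ at exactly one time $t(x)$, counted cyclically in the closed case. Two steps of the same player never start at the same point.

**Step 3: the costs.** Let $\varphi$ be a Lipschitz function with $0\le\varphi\le1$ and $\varphi(0)=1$, whose translates to the points of $X$ have disjoint supports. For $\iota\in\{0,1\}$ put $h_t^\iota=h_t+\iota\delta w_t$. Summing over the steps $(x_t,\xi_t)$ and $(x_t,\eta_t)$ of the respective players, define

$$
\begin{aligned}
c^\iota(x,\xi)&=c(x,\xi)+\Delta+\sum_t\mathbf 1_{\{\xi=\xi_t\}}\varphi(x-x_t)\big[h^\iota_{t+1}-h^\iota_t-c(x_t,\xi_t)-\Delta\big],\\
\chi^\iota(x,\eta)&=\chi(x,\eta)+\Delta+\sum_t\mathbf 1_{\{\eta=\eta_t\}}\varphi(x-x_t)\big[h^\iota_t-h^\iota_{t+1}-\chi(x_t,\eta_t)-\Delta\big].
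\end{aligned}
$$

Each step now costs exactly the change of $h^\iota$ along it, which is within $2\delta$ of its old cost. Every other impulse at a point of $X$ costs $\Delta$ more than before. Everywhere, the new cost minus the old one lies in $[-2\delta,\Delta]$.

So both pairs satisfy [H$_{c,\chi}$] and are within $\varepsilon$ of $(c,\chi)$. Their distance is at most $\delta/T$ in the open case and is $0$ in the closed case.

**Step 4: two barriers.** Define

$$
v=\begin{cases}p&\text{on }X_\xi,\\(1-\zeta)p+\Delta&\text{elsewhere},\end{cases}\qquad
u(x)=\begin{cases}Q(x)+\delta w_{t(x)}&\text{on }X_\eta,\\(1-\zeta)q(x)-\delta&\text{elsewhere}.\end{cases}
$$

Everywhere,
$$p\le v\le(1-\zeta)p+\Delta,\qquad(1-\zeta)q-\delta\le u\le q+2\delta .$$

We check that $v(x\cdot\xi)-v(x)\le c^0(x,\xi)$.

- For a step of the walk, this is an equality.
- For any other impulse at $x\in X_\xi$, (8) bounds the left side by $c+\Delta=c^0$.
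- For $x\notin X_\xi$, (8) bounds it by $(1-\zeta)c\le c-2\delta\le c^0$.

In the same way, $u(x)-u(x\cdot\eta)\le\chi^1(x,\eta)$.

- For a step of the walk, this is an equality.
- For any other impulse at $x\in X_\eta$, the left side is at most $\chi+\zeta R^*+3\delta=\chi^1$.
- For $x\notin X_\eta$, it is at most $(1-\zeta)\chi\le\chi^1$.

**Step 5: the running gain.** Let $Z_\xi$ and $Z_\eta$ be the sets of points of $X\cap Z$ at which a step of player-$\xi$ or of player-$\eta$ starts. They are disjoint and cover $X\cap Z$, except for $x_T$ in the open case. Put

$$F=F_0+\sum_{x\in X\setminus Z_\xi}\varphi(\cdot-x)\,\big(u(x)-F_0(x)\big)^+ .$$

Then $F_0\le F\le F_0+3\delta$, so $\operatorname{osc}F\le R^*+4\delta\le R$.

Outside $X$ we have $u\le q-\delta\le F\le p+3\delta\le v$. On $X\setminus Z_\xi$ we have $F=\max(F_0,u)$. Hence $u\le F$ outside $Z_\xi$.

Next, $u\le q+\delta<p$ on $X\setminus Z$. We also have $u(x_T)=p(x_T)$ in the open case, and $F=F_0\le p$ on $Z_\xi$. Hence $F\le v$ outside $Z_\eta$.

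From a point of $Z_\eta$, follow the walk to its next point in $Z$. This is a word of player-$\eta$ along which $v$ falls by exactly its $\chi^0$-cost. From a point of $Z_\xi$ we obtain in the same way a word of player-$\xi$ along which $u$ rises by exactly its $c^1$-cost.

Lemma 3 now gives $V^-[c^0,\chi^0]\le v$ and $V^+[c^1,\chi^1]\ge u$. Finally, $u(x_0)-v(x_0)=\delta$. This exceeds $C\delta/T$ in the open case, where $T\ge k>C$, and it is positive in the closed case. ∎

**Corollary 1.** Assume [H$_g$] and [H$_{c,\chi}$], together with either [H$_{cl}$] or the setting of Proposition 2(iii). Then $R^*$ is the supremum of the numbers $R$ with the following property: for all costs in some neighborhood of $(c,\chi)$, and all $b,f,\lambda$ satisfying [H$_b$], [H$_f$], Isaacs' condition and $R_f\le R$, the game has a value.

*Proof.* For $R<R^*$ use Proposition 1 and Theorem 4. For $R>R^*$ use Theorem 6. ∎

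## 6 Conclusion

For games with nonlinear jumps and state-dependent costs, well-posedness is governed by one number $R^*$, computed from the impulse data. Up to this threshold, the HJBI QVI has a unique bounded solution, and the game has a value under Isaacs' condition. Beyond it, non-uniqueness is limited by $R_f-R^*$, and this bound can be attained.

Our optimality statements allow small changes of the costs. We do not claim that the value fails to exist above the threshold for the unperturbed costs. When closed tight exchanges are not available, we prove only the failure of uniform Lipschitz dependence on the costs.
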